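# A Short Proof That the Volumetric Path Can Be Bent Along the Simplex Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Nematollahi and Terlaky stated that an explicit set of redundant inequalities keeps the volumetric path of the two-dimensional Klee-Minty cube in a $\delta$-neighborhood of the simplex path. We give a short proof of their theorem, with its original constants, for every $\delta>0$ and every deformation parameter $0<\tau\le 1/2$. The proof uses a diagonal lower bound on the Hessian of the logarithmic barrier and one application of the Cauchy-Schwarz inequality. With suitable redundant inequalities, the same argument works in every dimension.

## Introduction

The deformed cubes of Klee and Minty [4] force the simplex method through exponentially many vertices. Path-following interior point methods move instead along a curve defined by a barrier function. For the logarithmic barrier this curve is the *central path*, and for Vaidya's volumetric barrier [8] it is the *volumetric path*; see [5] for a comparison. Both curves depend on the inequalities used to describe the feasible region.

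Deza, Nematollahi, Peyghami and Terlaky [2] exploited this dependence, adding redundant inequalities until the central path passes near every vertex of the Klee-Minty cube. Fewer inequalities suffice when their distances decrease geometrically [3], and fewer still when they are parallel to the coordinate hyperplanes [6]. Later, Allamigeon, Gaubert and Vandame [1] obtained exponential iteration lower bounds for arbitrary self-concordant barriers. Their argument is asymptotic and concerns a different family of cubes.

The closest work to ours is that of Nematollahi and Terlaky [7]. Their Theorem 3.1 gives explicit parameters that bend the volumetric path along the simplex path in dimension two, and they anticipate such a construction in all dimensions. They report having a complete proof in the plane, but [7] does not print it. We know of no other written proof, so we cannot offer a line-by-line comparison.

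The difficulty is that the optimality conditions involve the inverse Hessian of the logarithmic barrier, which must be controlled even when some slacks are very small. Lemma 2.1 below does this without computing the inverse or the determinant, and without distinguishing which slacks are small. The theorem of [7] then follows by substitution (Theorem 3.1). A short induction gives the anticipated construction in all dimensions (Theorem 3.2). Both theorems assume $0<\tau\le1/2$, which includes every $\tau>0$ for which the feasible region is a combinatorial cube.

The construction, its optimality conditions and the description of the neighborhood are taken from [7]. The gradient formula for the volumetric barrier goes back to [8], and the matrix inequalities we use are standard. The idea of passing bounds from one coordinate to the next through the optimality conditions comes from the work on the central path [2, 3, 6].

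## 1 The Redundant Cube and the Volumetric Barrier

Let $0<\tau\le 1/2$, let $d,h\in\mathbb R^n$ be positive vectors, and put $x_0=0$. The problem studied in [7] is to minimize $x_n$ subject to

$$
s_k=x_k-\tau x_{k-1}\ge0,\qquad \bar s_k=1-x_k-\tau x_{k-1}\ge 0,\qquad \tilde s_k=d_k+x_k\ge 0\qquad(k=1,\dots,n),
$$

where the redundant inequality $\tilde s_k\ge0$ is counted $h_k$ times. Our arguments do not require $d$ or $h$ to be integral. At an interior point all slacks are positive and $0<x_k<1$. Throughout, terms with index $0$ or $n+1$ are omitted.

List the $3n$ slacks as $\ell_i$, with gradients $a_i$ and multiplicities $m_i$. Thus $m_i=h_k$ for $\tilde s_k$, and $m_i=1$ otherwise. The logarithmic barrier, its Hessian and the volumetric barrier are

$$
F=-\sum_i m_i\ln \ell_i,\qquad M=\nabla^2F=\sum_i \frac{m_i\,a_ia_i^T}{\ell_i^2},\qquad V=\frac12\ln\det M .
$$

The *volumetric center* is the minimizer of $V$ over the interior. The *volumetric path* consists of the minimizers of $x_n+\mu V$ for $\mu>0$.

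Since $\partial_kV=\frac12\operatorname{tr}(M^{-1}\partial_kM)$, we have

$$
\nabla V=-\sum_i\lambda_ia_i,\qquad\text{where}\quad \lambda_i=\frac{m_i\,a_i^TM^{-1}a_i}{\ell_i^3}>0 .
$$

Write $y_k,\bar y_k,\tilde y_k$ for the multipliers $\lambda_i$ that belong to $s_k,\bar s_k,\tilde s_k$. The equation $\partial_kV=0$ then reads

$$
y_k+\tilde y_k=\bar y_k+\tau\,(y_{k+1}+\bar y_{k+1}). \tag{$E_k$}
$$

The volumetric center satisfies $(E_k)$ for all $k$, and each point of the volumetric path satisfies it for all $k<n$.

## 2 Effect of Redundancy on the Multipliers

In this section we show that a facet with a large multiplier has a small slack, and that $(E_k)$ forces one of three facets to have a large multiplier. Fix $\delta>0$ and set

$$
\varepsilon_k=\frac1{\delta^3}\left(\frac{(1+d_k)^2}{h_k}+\tau^2\,\frac{(1+d_{k-1})^2}{h_{k-1}}\right).
$$

**Lemma 2.1.** *At every interior point and for $k=1,\dots,n$, the following hold.*

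*(a) We have $\tilde y_k\le 1/d_k$. If $s_k\ge\delta$ then $y_k\le\varepsilon_k$, and if $\bar s_k\ge\delta$ then $\bar y_k\le\varepsilon_k$.*

*(b) If $(E_k)$ holds, then*
$$
(1+d_k)\,\bar y_k+(1+\tau d_k)(y_{k+1}+\bar y_{k+1})\ge1 .
$$

*Proof.* (a) Keeping only the redundant inequalities in the sum for $M$ gives $M\succeq\operatorname{diag}(h_j/\tilde s_j^2)$. Hence $M^{-1}\preceq\operatorname{diag}(\tilde s_j^2/h_j)$. The gradient of $\tilde s_k$ is the unit vector $e_k$, so $\tilde y_k\le1/\tilde s_k\le 1/d_k$. The gradients of $s_k$ and $\bar s_k$ are $\pm e_k-\tau e_{k-1}$, and $\tilde s_j\le1+d_j$, so both $s_k^3y_k$ and $\bar s_k^3\bar y_k$ are at most $\delta^3\varepsilon_k$.

(b) The Cauchy-Schwarz inequality gives $(a_i^Te_k)^2\le (a_i^TM^{-1}a_i)\,M_{kk}$. Multiply by $m_i/\ell_i^2$ and sum over the slacks that involve $x_k$. The left sides add up to $M_{kk}$, so after dividing by $M_{kk}$ we obtain

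$$
1\le s_ky_k+\tilde s_k\tilde y_k+\bar s_k\bar y_k+s_{k+1}y_{k+1}+\bar s_{k+1}\bar y_{k+1}.
$$

As $s_k\le\tilde s_k$, the first two terms total at most $\tilde s_k(y_k+\tilde y_k)$. Substituting $(E_k)$ yields

$$
1\le(\bar s_k+\tilde s_k)\,\bar y_k+(s_{k+1}+\tau\tilde s_k)\,y_{k+1}+(\bar s_{k+1}+\tau\tilde s_k)\,\bar y_{k+1}.
$$

The three coefficients are $1+d_k-\tau x_{k-1}$, $\ x_{k+1}+\tau d_k$ and $1-x_{k+1}+\tau d_k$. The claim follows because all coordinates lie in $[0,1]$. $\square$

## 3 Results

We first treat the plane. Theorem 3.1 of [7] is the case

$$
h=\left(\frac{2(10+\tau)^3}{\tau^3\delta^3},\ \frac{(10+\tau)^5}{2\tau^3\delta^3}\right)
$$

of the next theorem. That value of $h_2$ is more than $1000$ times what we require. Since only lower bounds on $h$ are assumed, its entries may be rounded up to integers.

**Theorem 3.1.** *Let $n=2$, $0<\tau\le1/2$ and $\delta>0$, and suppose that*
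$$
d=\left(\frac{10}\tau,\,1\right),\qquad h_1\ge\frac{2(10+\tau)^3}{\tau^3\delta^3},\qquad h_2\ge\frac{400}{\delta^3}.
$$
*Then the volumetric center lies in the $\delta$-neighborhood of the highest vertex, and the volumetric path lies in the $\delta$-neighborhood of the simplex path, in the following sense.*

- *At the volumetric center, $\bar s_2<\delta$ and $s_1<\delta$.*
- *At each point of the volumetric path with $s_2\ge\delta$ and $\bar s_2\ge\delta$, we have $\bar s_1<\delta$.*

*Proof.* The assumption on $h_1$ says that $h_1\ge2(1+d_1)^3/\delta^3$. Therefore

$$
\varepsilon_1\le\frac1{2(1+d_1)}<\frac\tau{20},\qquad \varepsilon_2\le\frac1{100}+\tau^2\varepsilon_1<\frac1{50}.
$$

At the center, Lemma 2.1(b) with $k=2$ gives $\bar y_2\ge1/2>\varepsilon_2$. By $(E_1)$ and Lemma 2.1(a),

$$
y_1\ge\tau\bar y_2-\tilde y_1\ge\frac\tau2-\frac\tau{10}>\varepsilon_1 .
$$

Hence $\bar s_2<\delta$ and $s_1<\delta$, again by Lemma 2.1(a).

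If a point of the path had $s_2,\bar s_2,\bar s_1\ge\delta$, then Lemma 2.1(b) with $k=1$, together with Lemma 2.1(a), would give

$$
1\le(1+d_1)\,\varepsilon_1+11\cdot2\varepsilon_2<\frac12+\frac{22}{50}<1,
$$

a contradiction. $\square$

**Generalization.** The two conclusions below are the conditions that [7, Section 3] sets as the goal in dimension $n$. To obtain them, we repeat the step that led from $\bar y_2$ to $y_1$.

**Theorem 3.2.** *Let $n\ge2$, $0<\tau\le1/2$ and $\delta>0$, and suppose that*
$$
d_k=\left(\frac{10}\tau\right)^{n-k},\qquad h_k\ge\frac{100\,(1+d_k)^3}{\delta^3}\qquad(k=1,\dots,n).
$$

- *At the volumetric center, $\bar s_n<\delta$ and $s_j<\delta$ for all $j<n$.*
- *For $1\le k<n$, at each point of the volumetric path with $s_{k+1}\ge\delta$ and $\bar s_{k+1}\ge\delta$, we have $\bar s_k<\delta$ and $s_j<\delta$ for all $j<k$.*

*Proof.* Since $d_1\ge\dots\ge d_n=1$, for every $j$ we have

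$$
\varepsilon_j\le\frac{1+\tau^2}{100(1+d_j)}\le\frac1{80(1+d_j)}<\frac1{4d_j}.
$$

We prove both claims together, taking $k=n$ for the center. By Lemma 2.1(a), it suffices to show that $\bar y_k\ge1/(4d_k)$ and that $y_j\ge1/(4d_j)$ for $j<k$.

The second term in Lemma 2.1(b) is absent if $k=n$. If $k<n$, it is at most $(1+10d_{k+1})\cdot2\varepsilon_{k+1}\le1/4$. In both cases,

$$
\bar y_k\ge\frac3{4(1+d_k)}\ge\frac1{4d_k}.
$$

Now take $j=k-1,\dots,1$ in turn. One of $y_{j+1}$ and $\bar y_{j+1}$ is already known to be at least $1/(4d_{j+1})$. Thus $(E_j)$ and Lemma 2.1(a) give

$$
y_j\ge\frac\tau{4d_{j+1}}-\frac1{d_j}=\frac{3}{2d_j}\ge\frac1{4d_j}.\qquad\square
$$

For $\delta\le1$, the smallest admissible integers $h_k$ give $O\big(\delta^{-3}(10/\tau)^{3n-3}\big)$ inequalities in total.

**Remark on the range of $\tau$.** The only condition on $\tau$ written in [7] is $\tau>0$. The bound $\tau<1/2$ is implicit there, since otherwise the planar feasible region is a triangle and not a Klee-Minty cube. Some upper bound is also necessary for the theorem to hold.

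To see this, take $\tau=10$ and $\delta=1/100$ with the parameters of [7], so that $d_1=1$ and $h_1=16/\delta^3$. Suppose both conclusions of Theorem 3.1 held. The center would have $x_2>1-11\delta>1/2$. The path runs continuously from the center to the origin, so it would contain a point with $x_2=1/2$. At that point $s_2=\bar s_2=1/2-10x_1>0$, so $M$ is diagonal and $\bar s_1>\delta$. The second conclusion forces $s_2<\delta$, and hence $x_1>\delta$. Then

$$
M_{11}(y_1+\tilde y_1)=\frac1{x_1^3}+\frac{h_1}{(1+x_1)^3}<\frac{17}{\delta^3}<\frac{\tau^3}{s_2^3}\le M_{11}\,\tau y_2 .
$$

This contradicts $(E_1)$, whose derivation is valid for every $\tau>0$.
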